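\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{example}[proposition]{Example}

\newcommand{\I}{{\mathbf 1}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\te}{{\mathrm e}}
\newcommand{\ti}{{\mathrm i}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cum}{Cum}
\numberwithin{equation}{section}

\begin{document}

\title{Independent scattering intensities\\ beyond the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
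\maketitle

\begin{abstract}
\noindent
The hyperuniformity test of Klatt, Last and Henze treats a growing number of
scattering intensities as independent exponential variables. We justify this
model in total variation. The main result needs neither stationarity nor
Fourier structure. Consider $n\le N^{1-\delta}$ uncorrelated standardized sums
over a rapidly mixing field with $N$ sites, in which each site contributes
$O(N^{-1/2})$ in every moment. Under a smoothness condition, their absolute
values are within $O(n/N^{1-\epsilon})$ of those of independent normal
variables, for every $\epsilon>0$. Weak correlations are allowed at an explicit
cost. We verify the hypotheses for a class of mixing point processes that
contains perturbed lattices, stable matchings, their thinnings, and Poisson,
Thomas and Mat\'ern~III processes. On a torus of side $L$ and volume $N$, this
covers all commensurable wave vectors of length at most $L^{-\delta}$. For the
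Poisson process the rate is optimal up to $N^\epsilon$, and the Fourier
amplitudes cease to be jointly normal once $n\gg\sqrt N$. For a cube cut from
an infinite pattern in dimension at most three, the result holds with a sine
transform and $\chi^2$-variables. Given cubic symmetry and a suitably shrinking
cutoff, we obtain tests with the correct asymptotic level in both settings.
\end{abstract}

\section{Introduction}

A point pattern is {\em hyperuniform} if its structure factor $S(k)$ tends to
zero with the wave vector $k$ \cite{TS03,Tor18}. In applications this has to be
judged from one sample, usually through the {\em scattering intensity}, the
normalized squared modulus of the empirical Fourier transform.

Klatt, Last and Henze \cite{KLH} turned this practice into a significance test.
They model the intensities at all commensurable wave vectors below a cutoff as
independent exponential variables with means $s+t\|k\|^\alpha$, and they test
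$s=0$ by a likelihood ratio. The model is supported by a central limit theorem
(CLT) for finitely many Fourier amplitudes at wave vectors with non-zero
limits, and by simulations on a torus. The test, however, uses an unbounded
number of wave vectors, including the smallest ones. Its calibration therefore
rests on a hypothesis about a joint distribution of growing dimension.

A stronger CLT cannot establish this hypothesis in its full range. For a
Poisson process with about $N$ points, the law of the $n$ lowest amplitudes
becomes singular to the normal law as soon as $n\gg\sqrt N$. The obstruction is
the correlation between the amplitudes at $k$, $l$ and $k+l$, long used in
crystallography \cite{Coc55}.

In this paper, we show that this obstruction is confined to the signs, and that
the reason has nothing to do with Fourier analysis. Let $Z\in\R^n$ be a sum of
$N$ rapidly mixing centered vectors whose coordinates are $O(N^{-1/2})$ in
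every moment. Let its covariance matrix be $I+\Delta$, where $\Delta$ has zero
diagonal. Assume that $n/N$ and the operator norm of $\Delta$ are at most
$N^{-\delta}$, and that a small normal component can be split off from $Z$.
Theorem~\ref{tmain} states that, for every $\epsilon>0$,
\begin{align}\label{eintro}
\TV\big((|Z_a|)_{a\le n},(|G_a|)_{a\le n}\big)
\le C N^{\epsilon}\Big(\frac nN+\Big(\sum_{a,b}\Delta_{ab}^4\Big)^{1/2}\Big),
\end{align}
where the $G_a$ are independent standard normal variables. The two terms
correspond to the two sources of covariance between $Z_a^2$ and $Z_b^2$. Thus
the smallness of these pairwise covariances suffices for joint independence in
total variation.

We apply \eqref{eintro} to point processes that we call {\em regular cluster
fields}. They consist of rapidly mixing clusters attached to the sites of
$\Z^d$, and a positive fraction of the clusters contains a point that can be
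resampled independently. The class contains the five models of
\cite[Section~5]{KLH}, with random sequential adsorption run for a fixed time.
Its hyperuniform members have exponent $\alpha=2$. On a torus of side $L$ and
volume $N$, the intensities at any $n$ commensurable wave vectors of length at
most $L^{-\delta}$, no two of them opposite, are within $O(n/N^{1-\epsilon})$ of
independent exponential variables (Theorem~\ref{ttorus}). So the structure
factor is asymptotically all that these intensities reveal about the process.

Experimental patterns are not periodic. If a cube is cut from a hyperuniform
pattern, boundary fluctuations can dominate the lowest intensities. A sine
transform suppresses them, but its coefficients are real and correlated. Here
we need the full strength of \eqref{eintro}. In dimensions $d\le3$, the squared
sine coefficients at commensurable wave vectors of length at most $L^{-\delta}$
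are asymptotically independent scaled $\chi^2_1$-variables in total variation
(Theorem~\ref{tfree}).

The exponential law of intensities goes back to Wilson \cite{Wil49}, and its
use as a likelihood to Whittle \cite{Whi53}. For point processes, limit
theorems for a fixed number of Fourier coefficients are proved in
\cite{Bri72,KLH}. Bj\"orklund \cite{Bjo26a} obtains them at almost all
frequencies for essentially free processes with completely positive entropy. He
bases a test on this result in \cite{Bjo26b}, where the window grows first and
the number of frequencies afterwards. CLTs for smooth statistics of hyperuniform
processes are given in \cite{KY,MBL}. Whittle's model is compared with the exact
law of a Gaussian time series in \cite{CGR04,GNZ10}. Sine tapers are due to
\cite{RS95} and were used for structure factors in \cite{HGBL23}.

The paper is organized as follows. Section~\ref{sprel} introduces regular
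cluster fields. In Section~\ref{smain} we prove \eqref{eintro}. We start from
the generator form of Stein's method \cite{Bar90} and from a cumulant expansion
in the manner of \cite{Bar86,EKS19}. The new step uses the reflection
symmetries of the test function to cancel, to every order, all monomials that
are not even. A count on graphs bounds the remaining ones.
Sections~\ref{storus} and~\ref{sfree} treat periodic and free boundaries. In
Section~\ref{stest} we deduce that, under cubic symmetry and for a suitable
shrinking cutoff, the likelihood ratio test calibrated in the independent model
has the correct asymptotic level. Two technical proofs are given in the
appendices.

\section{Preliminaries}\label{sprel}

Constants $c,C>0$ may change from line to line. They may depend on the
constants in our assumptions and on fixed orders, degrees and exponents, but
not on $N$, $n$ or any index. We always take $N$ large. A quantity is {\em
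negligible} if it is $O(N^{-A})$ for every $A$. We write $x\prec y$ if
$x\le C_\epsilon N^\epsilon y$ for every $\epsilon>0$, and $x\asymp y$ if
$cy\le x\le Cy$. The total variation distance of the laws of two random
elements is denoted by $\TV$.

Let $\Lambda$ be a subset of $\Z^d$ or the discrete torus $\Z^d/L\Z^d$, with the
maximum metric and balls $\Lambda(j,r)$. A random field $(X_j)_{j\in\Lambda}$ is
{\em rapidly mixing} if, for all $p$, $j$ and $r\ge1$, the joint law of its
restrictions to $\Lambda(j,r)$ and to $\Lambda\setminus\Lambda(j,2r)$ is within
$C_pr^{-p}$ of the product of its marginals in total variation. By the
Cauchy--Schwarz inequality, functions $U,U'$ of the two restrictions satisfy
\begin{align}\label{ecov}
|\Cov(U,U')|\le C_pr^{-p}\|U\|_4\|U'\|_4 .
\end{align}
If $U_i$ is a function of $X_{j_i}$, then the joint cumulant satisfies
\begin{align}\label{ecum}
|\Cum(U_1,\dots,U_m)|\le C_{p,m}\big(1+\operatorname{diam}\{j_1,\dots,j_m\}\big)^{-p}
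\prod_{i=1}^m\|U_i\|_{4m}.
\end{align}
Indeed, by the pigeonhole principle there is an $r$ comparable to the diameter
such that $\Lambda(j_1,2r)\setminus\Lambda(j_1,r)$ contains no $j_i$ and
separates the sites into two non-empty groups. All mixed moments factorize up
to the error \eqref{ecov}, and the cumulant of two independent groups vanishes.

Now let $L\in\N$, $N:=L^d$ and $W:=[0,L]^d$. A wave vector is {\em
commensurable} if it belongs to $(2\pi/L)\Z^d\setminus\{0\}$. Let $\Lambda=\Z^d$
(the {\em free} case) or $\Lambda=\Z^d/L\Z^d$ (the {\em periodic} case). Each
site $j$ carries a finite counting measure $\chi_j$ on $\R^d$ and a mark
$I_j\in\{0,1\}$. The point process is
\begin{align*}
\eta:=\sum_{j\in\Lambda}\sum_{x\in\chi_j}\delta_{j+x},
\end{align*}
taken modulo $L$ in the periodic case. We put $\gamma:=\BE\chi_0(\R^d)$ and
$\eta(f):=\sum_{x\in\eta}f(x)$. We call $\eta$ a {\em regular cluster field} if
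the following conditions hold, uniformly in $L$ in the periodic case.
\begin{itemize}
\item[(P1)] The field $(\chi_j,I_j)$ is stationary and rapidly mixing, and
$\rho_j:=\sum_{x\in\chi_j}(1+\|x\|)$ has bounded moments of every order.
\item[(P2)] We have $\BP(I_0=1)\ge c$ and $\chi_j=\chi_j^0+I_jB_j\delta_{\xi_j}$.
Here $B_j$ is Bernoulli with a fixed parameter $q$, and $\xi_j$ is uniform on a
fixed cube $\Box\subset[-1/2,1/2]^d$ centered at $0$. All $B_j$ and $\xi_j$ are
independent of each other and of $\mathcal G:=\sigma(\chi_j^0,I_j:j\in\Lambda)$.
\item[(P3)] Either $q=1$ and $\chi_0(\R^d)$ is deterministic (the {\em balanced}
case), or $0<q<1$ (the {\em unbalanced} case).
\end{itemize}
Set $\varpi(k):=\|k\|$ in the balanced case and $\varpi(k):=1$ otherwise.

Define a signed measure on $\R^d\times\R^d$ by
\begin{align*}
\mu(A\times A'):=\sum_{u}\Cov\big(\chi_0(A),\chi_u(A'-u)\big).
\end{align*}
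The sum is over $\Z^d$, or over representatives of $\Z^d/L\Z^d$ closest to $0$.
By (P1), $|\mu|$ has bounded moments of every order. In the balanced case both
marginals of $\mu$ vanish. The {\em structure factor}, without Bragg peaks, is
\begin{align*}
S(k):=\frac1\gamma\int\cos\langle k,x-y\rangle\,\mu(\D(x,y)).
\end{align*}
It depends on $L$ in the periodic case.

\begin{lemma}\label{lS}
There are a number $s$ and a symmetric matrix $A$ such that
$S(k)=s+\langle k,Ak\rangle+O(\|k\|^4)$. In the balanced case $s=0$. Moreover
$S(k)\asymp\varpi(k)^2$ for $\|k\|\le1$, where $k$ is commensurable in the
periodic case.
\end{lemma}
\begin{proof}
The expansion and the upper bound follow from Taylor's formula. The variance of
$\sum_j\sum_{x\in\chi_j}\te^{-\ti\langle k,j+x\rangle}$, divided by the number of
sites, equals $\gamma S(k)$ on the torus and tends to $\gamma S(k)$ along
growing boxes in $\Z^d$. Conditioning on $\mathcal G$ bounds it from below by
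$\BP(I_0=1)\Var(B_0\te^{-\ti\langle k,\xi_0\rangle})\ge c\varpi(k)^2$.
\end{proof}

The following examples are regular in both the free and the periodic case.

\begin{example}\rm
For independent and identically distributed clusters, mixing is trivial. A
perturbed lattice is balanced if the displacement has all moments and a density
bounded below near $0$, because its law is then a mixture with a uniform
component. This includes Gaussian perturbations and the uniformly randomized
lattice. For a Thomas process, let $\chi_j$ collect the children of the parents
in the unit cell at $j$. The children without siblings contain an independent
homogeneous Poisson process on $\Box$. Let $I_j=1$ if this process has at most
one point. We obtain an unbalanced field, and the same argument applies to the
Poisson process. Finally, independent thinning with a fixed retention
probability in $(0,1)$ turns any regular cluster field into an unbalanced one.
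\end{example}

The next two examples are functions of a Poisson input. Suppose that, for every
$p$, the pair $(\chi_j,I_j)$ agrees with a function of the input within distance
$r$ of $j$, except with probability $O(r^{-p})$. Then the field is rapidly
mixing. To see this, use the radius $r/2$ for the sites in $\Lambda(j,r)$, and a
quarter of the distance to $j$ for the sites outside $\Lambda(j,2r)$. The two
approximations depend on disjoint parts of the input.

\begin{example}\rm
In the Mat\'ern~III process, points arrive during a fixed time interval. A point
is accepted unless an accepted point lies within distance $h$. Choose units such
that $h\le1/4$, and let $\chi_j$ consist of the accepted points in the cell at
$j$. The status of a point is determined by the chains of earlier arrivals with
steps at most $h$. The expected number of such chains with $m$ steps is at most
$C^m/m!$; compare \cite{PY02}. This gives (P1). Let $\Box=[-1/8,1/8]^d$. Put
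$I_j=1$ if at most one point arrives in $j+\Box$ and none arrives elsewhere within
distance $h$ of this cube. Such a point is accepted and blocks no other point.
Hence the field is unbalanced.
\end{example}

\begin{example}\rm
Match $\Z^d$ stably with a Poisson process of intensity greater than one, and
let $\chi_j$ be the displacement of the partner of $j$. By
\cite[Lemma~4.2 and Corollary~5.8]{KLY20}, the partner lies in a stopping set
that determines it, and the radius of this set has a stretched exponential tail.
This gives (P1). It also applies on the torus, since the periodic extension of
the input is Poisson on every ball of radius less than $L/2$. (If a site of the
torus stays unmatched, we put $\chi_j=\delta_0$.) Take $\Box$ inside the ball of
radius $1/4$. Put $I_j=1$ if exactly one Poisson point is within distance $1/4$
of $j$ and this point lies in $j+\Box$. The point and $j$ are mutually nearest.
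So they are matched, and the position of the point has no effect on the other
pairs. Hence the field is balanced.
\end{example}

\section{A limit theorem for absolute values}\label{smain}

In this section, $\Lambda$ has $N$ sites and $Y_j=(Y_{j,a})_{a\le n}$,
$j\in\Lambda$, are centered random vectors in $\R^n$. We put $Z:=\sum_jY_j$ and
assume that $Z$ has covariance matrix $I+\Delta$, where $\Delta$ has zero
diagonal. Let
\begin{align*}
\omega:=\Big(\sum_{a,b}\Delta_{ab}^4\Big)^{1/2}.
\end{align*}
The letter $G$ denotes a standard normal vector, and $|z|:=(|z_a|)_{a\le n}$. We
fix $\delta\in(0,1)$ and make three assumptions.
\begin{itemize}
\item[(Y1)] The field $(Y_j)$ is rapidly mixing, and
$\|Y_{j,a}\|_p\le C_pN^{-1/2}$ for every $p$.
\item[(Y2)] We have $n\le N^{1-\delta}$ and $\|\Delta\|_{\rm op}\le N^{-\delta}$.
\item[(Y3)] For every $b>0$ there is a $b'>0$ with the following property. For
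every $A$ and every ball $\Lambda'$ of radius at most $N^{b'}$, there is a random
vector $Z'$ such that
\begin{align*}
\TV\big((Y_{\Lambda'},Z),(Y_{\Lambda'},Z'+N^{-b}G)\big)\le C_{A,b}N^{-A}.
\end{align*}
Here $Y_{\Lambda'}:=(Y_j)_{j\in\Lambda'}$, and $G$ is independent of
$(Y_{\Lambda'},Z')$.
\end{itemize}
Some condition like (Y3) is needed to exclude discrete distributions.

\begin{theorem}\label{tmain}
Assume {\rm(Y1)--(Y3)}. Then, for every $\epsilon>0$,
\begin{align*}
\TV(|Z|,|G|)\le C_\epsilon N^\epsilon\Big(\frac nN+\omega\Big).
\end{align*}
\end{theorem}

We first record what this says for independent variables.

\begin{corollary}
Let $X=(X_1,\dots,X_N)$ have independent entries with a fixed common law. Assume
that this law has mean zero, variance one, all moments, and a density bounded
below on some interval. Let $O$ be any $n\times N$ matrix with orthonormal rows
and entries bounded by $CN^{-1/2}$, where $n\le N^{1-\delta}$. Then
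$\TV(|OX|,|G|)\prec n/N$.
\end{corollary}
\begin{proof}
Only (Y3) needs proof. With some probability $q>0$, each $X_j$ is drawn from an
affine image of the density $f(x)=c\exp(-1/(1-x^2))$ on $(-1,1)$. Let $J$ be the
set of these indices. For $\sigma\asymp N^{-b}$, the convolution of
$\sum_{i<R}(-\sigma^2/2)^if^{(2i)}/i!$ with the $N(0,\sigma^2)$ density differs
from $f$ by $O(\sigma^{2R})$ in $L^1$. Since $|f^{(i)}|\le C_if(1-x^2)^{-2i}$, the
sum is positive where $1-x^2\ge\sigma^{1/3}$, and its mass elsewhere is
negligible. So, up to $O(N^{-A})$, every $X_j$ with $j\in J$ has an independent
normal component of standard deviation $CN^{-b}$, with $C$ as large as we like.
The columns $o_j$ of $O$ satisfy $\|o_j\|^2\le CN^{-\delta}$. The matrix Chernoff
bound \cite[Theorem~1.1]{Tro12} gives $\sum_{j\in J}o_jo_j^\top\ge qI/2$, except
with probability $n\exp(-cN^\delta)$. Omitting $O(N^{\delta/2})$ indices leaves a
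sum of at least $qI/4$.
\end{proof}

\subsection{Cumulant estimates}

We work with formal power series $Q=\sum_\nu c_\nu w^\nu$ in
$w=(w_1,\dots,w_n)$. The homogeneous part of degree $D$ is $Q_D$, and $Q_{\le D}$
is the truncation. For polynomials we set $\|Q\|^2:=\sum_\nu\nu!\,c_\nu^2$. A
monomial of bounded degree has a bounded number of factorizations. Hence
$\|PQ\|\le C\|P\|\|Q\|$ for polynomials of bounded degree. The operator $\Pi$
keeps the monomials that are even in every variable and deletes the others.

Let $\Psi$ be the cumulant generating series of $Z$, and put
\begin{align*}
V:=\Psi-\tfrac12\textstyle\sum_aw_a^2,\qquad U_a:=V-V|_{w_a=0},\qquad
\theta:=N^{-\delta/6}.
\end{align*}
Thus $V_2=\langle w,\Delta w\rangle/2$, and $U_a$ collects the terms of $V$ that
contain $w_a$.

\begin{lemma}\label{lbessel}
For $m\ge3$ and all $a_2,\dots,a_m$,
\begin{align}\label{ebessel}
\sum_{a=1}^n\Cum(Z_a,Z_{a_2},\dots,Z_{a_m})^2\prec N^{2-m}.
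\end{align}
For $m\ge2$ we have $\|(U_a)_m\|\prec\theta^m$ and $\|V_m\|\prec\sqrt n\,\theta^m$.
\end{lemma}
\begin{proof}
Let $r=N^\epsilon$, and expand $Z_{a_2},\dots,Z_{a_m}$ as sums over sites
$j_2,\dots,j_m$. By \eqref{ecum}, the tuples not contained in $\Lambda(j_2,r)$
contribute negligibly. For any other tuple, the formula for cumulants in terms
of moments gives
\begin{align*}
\Cum(Z_a,Y_{j_2,a_2},\dots,Y_{j_m,a_m})=\Cov(Z_a,H_{j_2,\dots,j_m}).
\end{align*}
Here $H_{j_2,\dots,j_m}$ is a polynomial in the $Y_{j_i,a_i}$ that does not depend
on $a$, and its $L^4$-norm is $O(N^{(1-m)/2})$. Let $H$ be the sum of these
polynomials. Grouping by $j_2$ and using \eqref{ecov}, we get
$\Var H\le Cr^{2dm}N^{2-m}$. Bessel's inequality gives
$\sum_a\Cov(Z_a,H)^2\le\|I+\Delta\|_{\rm op}\Var H$. This proves \eqref{ebessel}.

For $m\ge3$ it follows that $\|(U_a)_m\|^2\prec(n/N)^{m-2}\le\theta^{2m}$. For
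$m=2$ we use $\sum_b\Delta_{ab}^2\le N^{-2\delta}$. Finally,
$\|V_m\|^2\le\sum_a\|(U_a)_m\|^2$.
\end{proof}

The factor $\sqrt n$ in the bound for $V$ is what limits the CLT. It disappears
when we keep only the even monomials.

\begin{lemma}\label{lgraph}
If $\omega\le1$, then $\|(\Pi\te^V)_D\|\prec n/N+\omega$ for each $D\ge1$.
\end{lemma}
\begin{proof}
It suffices to treat $\Pi(V_{m_1}\cdots V_{m_v})$ with $m_i\ge2$ and
$\sum m_i=D$. Write $V_m$ as a sum over $m$-tuples of indices with symmetric
coefficients, and let $t_m$ be the array of the squared coefficients. A
$D$-tuple gives an even monomial only if it is constant on the pairs of some
pairing of its positions. Each monomial comes from at most $D!$ tuples.

A pairing defines a multigraph with $v$ vertices of degrees $m_1,\dots,m_v$. By
the Cauchy--Schwarz inequality, the squared norm is at most a constant times the
sum, over these graphs and over all labelings of their edges by
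$\{1,\dots,n\}$, of $\prod_it_{m_i}$. Here $t_{m_i}$ is evaluated at the labels
around vertex $i$. The sum over labelings factorizes over components. So it is
enough to bound it by $(n/N+\omega)^2$, in the sense of $\prec$, for a connected
graph with $v$ vertices and $e$ edges.

Suppose that all degrees equal two. The graph is then a cycle, and the sum is at
most the trace of the $v$-th power of the matrix $(\Delta_{ab}^2)$. This trace is
zero for $v=1$ and at most $\omega^v\le\omega^2$ for $v\ge2$.

Otherwise choose a spanning tree whose root has degree at least three. Fix the
labels of the $e-v+1$ edges outside the tree. The sum of $t_m$ over one index is
$\prec N^{2-m}$, uniformly in the other indices. This follows from
\eqref{ebessel} for $m\ge3$ and from (Y2) for $m=2$. Bound the factor at the root
by its supremum. Then work from the root towards the leaves. At each vertex, sum
over the label of the edge to its parent, which by then occurs in no other
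factor. In total we obtain
\begin{align*}
n^{e-v+1}\prod_iN^{2-m_i}=n^{e-v+1}N^{-2(e-v)}.
\end{align*}
The number $e-v=\sum_i(m_i-2)/2$ is a positive integer. Therefore
$e-v+1\le2(e-v)$, and the last expression is at most $(n/N)^2$.
\end{proof}

\subsection{Reflection symmetry}

Fix $b\in(0,\delta/12]$ and put $\sigma:=N^{-b}$, so that
$\sigma\ge\theta^{1/2}$. A smooth function $F\colon\R^n\to\R$, depending on $N$,
is {\em tame} if for every $m\ge0$ its derivatives of order $m$ are bounded by
$C_mN^{c_m}$. For a polynomial $Q$ we write
\begin{align*}
[Q,F]:=\BE\,Q(\partial)F(Z).
\end{align*}
If $Q$ is homogeneous of degree $D$, Gaussian integration by parts and the
orthogonality of Hermite polynomials give
\begin{align}\label{ehermite}
|\BE\,Q(\partial)F(z+\sigma G)|\le\sigma^{-D}\|Q\|\,\|F\|_\infty,\quad z\in\R^n.
\end{align}
Hence, by (Y3), for tame $F$ and every $A$,
\begin{align}\label{eapriori}
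|[Q,F]|\le\big(\sigma^{-D}\|F\|_\infty+C_AN^{-A}\big)\|Q\|.
\end{align}

A series $Q$ is {\em admissible} if $\|Q_D\|\prec N^c\theta^D$ for all $D$, with
$c$ independent of $D$. Sums, products and partial derivatives of admissible
series are admissible. By Lemma~\ref{lbessel}, so are $\Psi$ and $\te^{-U_a}$. For
admissible $Q$ and tame $F$, \eqref{eapriori} gives
\begin{align}\label{etail}
|[Q_D,F]|\prec N^{c}\theta^{D/2},
\end{align}
again with $c$ independent of $D$. We read $[Q,F]$ as $[Q_{\le R},F]$. We write
$x\approx y$ if, for every $A$, we have $x-y=O(N^{-A})$ for each sufficiently
large fixed $R$. By \eqref{etail}, changing an admissible series in sufficiently
high degrees does not affect such an estimate. All estimates are uniform in the
index $a$ and over functions with common tameness constants.

The following cumulant expansion is proved in Subsection~\ref{appendix1}.

\begin{lemma}\label{lstein}
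If $F$ is tame, then $\BE Z_aF(Z)\approx[\partial_a\Psi,F]$.
\end{lemma}

Multiplying by $\te^{-U_a}$ formally turns $Z_a$ into an independent normal
variable, and hence into a symmetric one. The next lemma makes this precise.

\begin{lemma}\label{lreflect}
Let $g$ be tame and even in $z_a$. Let $Q$ be admissible and odd in $w_a$. Then
$[Q\te^{-U_a},g]\approx0$.
\end{lemma}
\begin{proof}
By \eqref{etail}, we may assume that $Q$ is a polynomial of fixed degree. Then
$F:=Q(\partial)g$ is tame and odd in $z_a$, and we have to show that
$[\te^{-U_a},F]\approx0$. Let $P^a_t$ be the Ornstein--Uhlenbeck semigroup acting
on $z_a$ alone, and put
\begin{align*}
h:=\int_0^\infty\te^{-t}P^a_t(\partial_aF)\,\D t.
\end{align*}
This function is tame. Since $F$ has Gaussian mean zero in $z_a$, it solves
Stein's equation $z_ah-\partial_ah=F$.

Let $P:=(\te^{-U_a})_{\le R}$. We have
$P(\partial)(z_ah)=z_aP(\partial)h+(\partial_aP)(\partial)h$. Applying
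Lemma~\ref{lstein} to the tame function $P(\partial)h$, with $R$ fixed, we get
\begin{align*}
[P,F]\approx[P\,\partial_a\Psi+\partial_aP-w_aP,\,h].
\end{align*}
Since $\partial_a\Psi=w_a+\partial_aU_a$, the series on the right vanishes in all
degrees less than $R$. It is admissible with an exponent $c$ independent of $R$.
So \eqref{etail} gives $|[P,F]|\prec N^c\theta^{R/2}$, and $R$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{tmain}}

We may assume that $\omega\le1$. Put $D_0:=\lceil18/\delta\rceil$ and choose
$b\le\epsilon/D_0$. Let $\mathcal L:=\sum_a(\partial_a^2-z_a\partial_a)$. We claim
that
\begin{align}\label{eclaim}
|\BE\mathcal Lg(Z)|\prec N^\epsilon(n/N+\omega)
\end{align}
for every tame $g$ that is even in each variable and satisfies
$\|g\|_\infty\le1$. Let $\mathcal N:=\sum_aw_a\partial_a$ act on power series.
Lemma~\ref{lstein}, applied to the functions $\partial_ag$, gives
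\begin{align}\label{egen}
\BE\mathcal Lg(Z)\approx-[\mathcal NV,g].
\end{align}

We now replace $\mathcal NV$ by an even series. For a monomial $w^\nu$, let
$o(\nu)$ be the number of odd entries of $\nu$. Define linear operators by
$A_aw^\nu:=w^\nu/o(\nu)$ if $\nu_a$ is odd, and $A_aw^\nu:=0$ otherwise. Then
$A_aQ$ is odd in $w_a$, and
\begin{align*}
Q=\Pi Q+\sum_aA_aQ,\qquad\sum_a\|A_aQ\|^2\le\|Q\|^2.
\end{align*}
Put
\begin{align*}
\mathcal TQ:=\sum_a(A_aQ)(1-\te^{-U_a}).
\end{align*}
This operator raises the degree by at least two. Every monomial in the $a$-th
summand contains $w_a$, so a monomial of degree $D+m$ occurs in at most $D+m$
summands. For $Q$ homogeneous of degree $D$, Lemma~\ref{lbessel} therefore yields
\begin{align*}
\|(\mathcal TQ)_{D+m}\|^2\le C\sum_a\|A_aQ\|^2\,\|(\te^{-U_a})_m\|^2
\prec\theta^{2m}\|Q\|^2 .
\end{align*}
Thus $H:=\sum_{i\ge0}\mathcal T^i\mathcal NV$ is a well-defined series, and
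\begin{align}\label{eH}
\|H_D\|\prec\sqrt n\,\theta^D.
\end{align}
From $H-\mathcal TH=\mathcal NV$ we obtain the identity
\begin{align}\label{edecomp}
\mathcal NV=\Pi H+\sum_a(A_aH)\te^{-U_a}.
\end{align}
By Lemma~\ref{lreflect}, $[\mathcal NV,g]\approx[\Pi H,g]$.

To compute $\Pi H$, multiply \eqref{edecomp} by $\te^V$ and apply $\Pi$. The
series $(A_aH)\te^{V-U_a}$ is odd in $w_a$, so $\Pi$ deletes it. Since
$\te^V\mathcal NV=\mathcal N\te^V$, we find
\begin{align*}
\Pi H=\frac{\mathcal N\Pi\te^V}{\Pi\te^V}.
\end{align*}
The denominator has constant term one. So Lemma~\ref{lgraph} shows that
$\|(\Pi H)_D\|\prec n/N+\omega$ for every $D$. We insert this in
\eqref{eapriori} for $D\le D_0$, where $\sigma^{-D}\le N^\epsilon$. For $D>D_0$ we
use \eqref{eH} and $\sqrt n\,\theta^{D/2}\le N^{-1}$. Together with \eqref{egen},
this proves \eqref{eclaim}.

Finally, let $g_0\colon\R^n\to[0,1]$ be measurable and even in each variable, and
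put $g(z):=\BE g_0(z+N^{-3}G)$. By (Y3) and a comparison of two normal laws,
replacing $g_0$ by $g$ changes the expectations at $Z$ and at $G$ by $O(N^{-1})$.
Let $P_t$ be the semigroup generated by $\mathcal L$. The functions $P_tg$ are
even, bounded by one, and tame uniformly in $t\ge0$ and $g_0$. For $t_0=10\log N$
we have $|\BE P_{t_0}g(Z)-\BE g(G)|\le CN^3\sqrt n\,\te^{-t_0}$. Moreover,
\begin{align*}
\BE P_{t_0}g(Z)-\BE g(Z)=\int_0^{t_0}\BE\mathcal LP_tg(Z)\,\D t.
\end{align*}
Since $\epsilon$ is arbitrary, \eqref{eclaim} completes the proof.\qed

\section{The scattering intensity on a torus}\label{storus}

Let $\eta$ be a periodic regular cluster field. For commensurable $k$ we put
\begin{align*}
T(k):=\frac1{\sqrt{\gamma N}}\sum_{x\in\eta}\te^{-\ti\langle k,x\rangle},
\qquad\mathcal S(k):=|T(k)|^2.
\end{align*}
A random translation of the whole pattern does not change $\mathcal S$. In
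\cite{KLH} one divides by the observed number of points instead of $\gamma N$.
This makes no difference for balanced fields, or for scale-invariant statistics
such as the likelihood ratio. Throughout this section, $K$ is a set of $n$
commensurable wave vectors with $K\cap(-K)=\emptyset$, and the $E_k$ are
independent exponential variables with mean one.

\begin{theorem}\label{ttorus}
Let $\delta,\epsilon>0$, and suppose that $\|k\|\le L^{-\delta}$ for all $k\in K$.
Then
\begin{align*}
\TV\big((\mathcal S(k))_{k\in K},(S(k)E_k)_{k\in K}\big)
\le C_{\delta,\epsilon}\,\frac{n}{N^{1-\epsilon}}.
\end{align*}
\end{theorem}

Assumption (Y3) is supplied by the next result, which covers both boundary
conditions. Its proof is given in Subsection~\ref{appendix2}.

\begin{proposition}\label{psmooth}
Let $\eta$ be a regular cluster field. Let $f_1,\dots,f_n$ be real functions that
are orthonormal in $L^2(W)$ and, in the free case, vanish outside $W$. Suppose
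that on $W$ each $f_a$ is a combination of waves $\te^{\ti\langle k,x\rangle}$ with
commensurable $k$ of a common length $\|k_a\|\le L^{-\delta}$. Let
$v_a\asymp\varpi(k_a)^2$. Then {\rm(Y3)} holds for $Z=(v_a^{-1/2}\eta(f_a))_a$,
with $Y_{\Lambda'}$ replaced by all clusters whose sites lie in $\Lambda'$ or
outside $W$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{ttorus}]
Take the $2n$ functions $\sqrt{2/N}\cos\langle k,x\rangle$ and
$\sqrt{2/N}\sin\langle k,x\rangle$, $k\in K$. By stationarity, $\BE T(k)=0$, and
$\BE T(k)T(l)=\I\{k+l=0\}S(k)$ for $k,l\in K\cup(-K)$. So the $\eta(f_a)$ are
centered and uncorrelated, with variances $v_a=\gamma S(k_a)$. Let $Y_{j,a}$ be the
centered contribution of $\chi_j$ to $Z_a:=v_a^{-1/2}\eta(f_a)$. In the balanced
case we may subtract $f_a(j)$ from each term before centering. In both cases,
Lemma~\ref{lS} gives
\begin{align}\label{eY}
|Y_{j,a}|\le CN^{-1/2}(\rho_j+\BE\rho_j).
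\end{align}
Thus (Y1) holds. We have $\Delta=0$ and $n\le CN^{1-\delta}$, which gives (Y2) with
a smaller $\delta$. Proposition~\ref{psmooth} gives (Y3). It remains to note that
$\mathcal S(k)/S(k)$ is the average of the squares of two coordinates of $Z$.
\end{proof}

The rate cannot be improved by a power of $N$, and the amplitudes behave quite
differently.

\begin{proposition}\label{psharp}
Let $\eta$ be the Poisson process of unit intensity on the torus, and let
$1\le n\le N$.
\begin{itemize}
\item[a)] For every $\epsilon>0$,
$\TV((\mathcal S(k))_{k\in K},(E_k)_{k\in K})\ge c_\epsilon(n/N)^{1+\epsilon}$.
\item[b)] Suppose that $K\cup(-K)$ consists of all commensurable wave vectors in a
ball centered at $0$, and that $n/\sqrt N\to\infty$. Then the total variation
distance between $(T(k))_{k\in K}$ and a standard complex normal vector tends to
one.
\end{itemize}
\end{proposition}
\begin{proof}
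We have $\Cum(T(k_1),\dots,T(k_m))=N^{1-m/2}\I\{k_1+\dots+k_m=0\}$.

a) The variable $X:=n^{-1/2}\sum_k(\mathcal S(k)-1)$ is centered with variance
$1+n/N$. In the exponential model its variance is one. By the formula for
cumulants of products, the $e$-th cumulant of $\sum_k\mathcal S(k)$ is a sum over
connected multigraphs with $e$ edges and $v\le e$ vertices. The edges carry wave
vectors that sum to zero at each vertex, and each labeling has weight $N^{v-e}$.
There are at most $(2n)^{e-v+1}$ labelings, so the cumulant is $O(n)$. Hence all
moments of $X$ are bounded, under both laws. H\"older's inequality gives
$n/N\le C_p\TV^{1-1/p}$ for every $p>1$.

b) Let $X:=\sum T(k)T(l)T(m)$, summed over the $\asymp n^2$ triples in
$K\cup(-K)$ with $k+l+m=0$. Then $\BE X\asymp n^2/\sqrt N$, while the mean is zero
in the normal model. The variance is a sum over the partitions of two triples
into blocks that connect them. No block of size two can lie within one triple.
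Block sizes $(2,2,2)$ contribute $O(n^2)$, sizes $(4,2)$ and $(3,3)$ contribute
$O(n^3/N)$, and a single block contributes $O(n^4/N^2)$. So the variance is
$O(n^2)$ under both laws, and Chebyshev's inequality applies.
\end{proof}

\section{A window without periodic boundary conditions}\label{sfree}

Now let $\eta$ be a regular cluster field on $\R^d$, observed only in $W$. The
ordinary scattering intensity is then unsuitable. For a Gaussian perturbed
lattice, each site on $\partial W$ contributes a variance bounded below to the
Fourier sum over $\eta\cap W$. The mean intensity is thus at least $c/L$, whereas
$S(k)\asymp L^{-2}$ at the smallest wave vectors.

We use test functions that vanish on $\partial W$. For $k\in(2\pi/L)\N^d$, where
$\N=\{1,2,\dots\}$, let
\begin{align*}
f_k(x):=\prod_{i=1}^d\varphi_{k_i}(x_i),\qquad
\varphi_u(y):=\sqrt{2/L}\,\sin(uy)\,\I\{0\le y\le L\}.
\end{align*}
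Let $\overline S(k)$ be the average of $S(\pm k_1,\dots,\pm k_d)$ over all signs.

\begin{theorem}\label{tfree}
Let $\delta,\epsilon>0$ and $\kappa\le L^{-\delta}$. Let $K\subset(2\pi/L)\N^d$
consist of $n$ vectors of length at most $\kappa$. Then $\eta(f_k)$ has mean zero
and variance $v_k=\gamma\overline S(k)(1+O(1/L))$, and
\begin{align*}
\TV\big((\eta(f_k)^2)_{k\in K},(v_kG_k^2)_{k\in K}\big)
\le C_{\delta,\epsilon}N^\epsilon\Big(\frac nN+\sqrt{\frac{n\kappa}{L^3}}\Big).
\end{align*}
For $d\le3$ the distance tends to zero, for every choice of $K$.
\end{theorem}
\begin{proof}
For $u\in(2\pi/L)\N$ with $u<\pi$, we have $\sum_{j\in\Z}\varphi_u(j+y)=0$ for all
$y$. Hence $\BE\eta(f_k)=0$. By the definition of $\mu$,
\begin{align*}
\Cov(\eta(f_k),\eta(f_l))=\int\prod_{i=1}^d
\Big(\sum_{j\in\Z}\varphi_{k_i}(j+x_i)\varphi_{l_i}(j+y_i)\Big)\mu(\D(x,y)).
\end{align*}
Write the $i$-th factor as $\I\{k_i=l_i\}\cos(k_i(x_i-y_i))+e_i(x_i,y_i)$. The first
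term is the sum over one full period, without the indicators. The two ranges of
summation differ in $O(1+|x_i|+|y_i|)$ terms, so
$|e_i|\le C(1+|x_i|+|y_i|)/L$. The functions $\varphi_u$ are Lipschitz on $\R$.
Therefore the same argument bounds $\partial_{x_i}e_i$, $\partial_{y_i}e_i$ and
$\partial_{x_i}\partial_{y_i}e_i$, with additional factors $k_i$, $l_i$ and $k_il_i$.

Let $h$ be the number of coordinates in which $k$ and $l$ differ, and expand the
product. The term without any $e_i$ integrates to
$\I\{k=l\}\gamma\overline S(k)$. Every other non-zero term $F(x,y)$ contains at
least $\max(h,1)$ factors $e_i$. In the balanced case the marginals of $\mu$
vanish. We may then replace $F$ by $F(x,y)-F(x,0)-F(0,y)+F(0,0)$ and use the
bounds on the derivatives. In both cases,
\begin{align*}
\Cov(\eta(f_k),\eta(f_l))=\I\{k=l\}\gamma\overline S(k)
+O\big(\varpi(k)\varpi(l)L^{-\max(h,1)}\big).
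\end{align*}
By Lemma~\ref{lS}, this proves the formula for $v_k$. It also shows that the
correlations satisfy $|\Delta_{kl}|\le CL^{-h}$. Given $k$ and $h$, there are at
most $C(\kappa L)^h$ vectors $l$. Consequently,
\begin{align*}
\|\Delta\|_{\rm op}\le C\sum_{h=1}^d\kappa^h\le C\kappa,\qquad
\omega^2\le Cn\sum_{h=1}^d\Big(\frac{\kappa}{L^3}\Big)^h\le\frac{Cn\kappa}{L^3}.
\end{align*}

Let $\Lambda:=\Z^d\cap[-L,2L]^d$, which has $\asymp N$ sites, and let $Y_{j,k}$ be
the centered contribution of $\chi_j$ to $v_k^{-1/2}\eta(f_k)$. Since $f_k$ is
globally Lipschitz, \eqref{eY} holds again. A cluster outside $\Lambda$ reaches $W$
only if $\rho_j$ is at least its distance from $W$. The total contribution of these
clusters therefore vanishes outside an event of negligible probability and has
negligible moments. We center it and add it to $Y_0$. This preserves (Y1),
because only radii $r\le3L$ are relevant. Proposition~\ref{psmooth} gives (Y3),
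and Theorem~\ref{tmain} applies. The last assertion follows from
$n\le C(\kappa L)^d$.
\end{proof}

\section{Consequences for the likelihood ratio test}\label{stest}

Assume that the law of $(\chi_j)$ is invariant under permutations and sign
changes of the coordinates, acting on both sites and clusters. This holds for the
stable matching, the uniformly randomized lattice, isotropically perturbed
lattices, and their thinnings. Averaging the expansion in Lemma~\ref{lS} over
this group gives
\begin{align}\label{eexp}
S(k)=s+t\|k\|^2+O(\|k\|^4),
\end{align}
for commensurable $k$ in the periodic case. Balanced fields have $s=0$ and
$t\ge c$, and unbalanced fields have $s\ge c$. In particular, the quadratic term
for the stable matching is isotropic, as the simulations in
\cite[Section~8]{KLH} suggested.

Fix $\nu$ with $d/(d+4)<\nu<1$, and use the cutoff $\kappa:=L^{-\nu}$. In the
periodic case, let $K$ contain one vector from each pair $\pm k$ of commensurable
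vectors below the cutoff. Put $X_k:=\mathcal S(k)$, and let the $E_k$ be
independent standard exponential variables. In the free case, let $K$ contain all
vectors of $(2\pi/L)\N^d$ below the cutoff. Put $X_k:=\eta(f_k)^2/\gamma$, and let
the $E_k$ be independent $\chi^2_1$-variables.

\begin{corollary}\label{ctest}
Let $\eta$ be a regular cluster field with the above symmetry. In the free case,
assume that $d\le3$. Then
\begin{align*}
\TV\big((X_k)_{k\in K},((s+t\|k\|^2)E_k)_{k\in K}\big)\to0\quad\text{as }L\to\infty.
\end{align*}
In particular, suppose that a test is invariant under a common scaling of the
data and has size $\zeta$ for the data $(\|k\|^2E_k)_{k\in K}$. Then its rejection
probability tends to $\zeta$ whenever $\eta$ is balanced.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{ttorus} or Theorem~\ref{tfree}. It remains to compare two
product laws whose scale parameters have ratios $1+\epsilon_k$. Their relative
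entropy is $O(\sum_k\epsilon_k^2)$. By \eqref{eexp}, we have
$\epsilon_k=O(\kappa^2)$ in the periodic case and $\epsilon_k=O(\kappa^2+1/L)$ in the
free case. Now $n\kappa^4\le CL^{d-(d+4)\nu}\to0$. For $d\le3$ also $n/L^2\to0$,
since $d(1-\nu)<4d/(d+4)<2$. Pinsker's inequality concludes the proof.
\end{proof}

The statistic of \cite{KLH} is twice the difference between the suprema of
\begin{align*}
-\sum_{k\in K}\Big(\log(s+t\|k\|^2)+\frac{X_k}{s+t\|k\|^2}\Big)
\end{align*}
over $s\ge0$ and over $s=0$, with all means kept positive. It is scale-invariant,
so $\gamma$ need not be known. For $\chi^2_1$-data, the log-likelihood is half of
this expression, up to a term free of the parameters. The same statistic can
therefore be used with both boundary conditions. Its critical value is obtained
by simulating the appropriate variables $\|k\|^2E_k$. Corollary~\ref{ctest} shows
that this calibration is asymptotically correct for the point process. It also
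transfers the power of the test and the laws of the maximum likelihood estimators
from the independent model. For $d\le3$, the admissible number of wave vectors
includes powers of $N$ larger than $\sqrt N$.

\section{Final remarks}

The cutoff in our theorems must shrink like some power of $L$, however small.
Some restriction is necessary. By Proposition~\ref{psharp}, the exponential model
is not asymptotically exact for a fixed cutoff, even for the Poisson process. We
do not know whether $n=o(N)$ suffices in Theorem~\ref{ttorus}.

Our hyperuniform examples have exponent two and are described by clusters of
fixed size. We have not verified the hypotheses for the Ginibre process or for
Coulomb gases. Since Theorem~\ref{tmain} makes no use of stationarity, it is also
natural to ask about Dirichlet eigenfunctions of other windows. There the
bound (Y1) requires the eigenfunctions to be delocalized.

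\section{Appendices}

\subsection{Proof of Lemma \ref{lstein} (cumulant expansion)}\label{appendix1}

Fix a site $j$ and an integer $R$. Let $r:=N^{\min(b'/2,\,\delta/(6d))}$, with $b'$
from (Y3). For $i\le R$, put $\Lambda_i:=\Lambda(j,2^ir)$ and
$Z^i:=\sum_{j'\in\Lambda_i}Y_{j'}$. Define random polynomials by $P^0:=Y_{j,a}$ and
\begin{align*}
P^{i+1}:=\Big((P^i-\BE P^i)\big(1-\te^{-\langle Z^{i+1},w\rangle}\big)\Big)_{\le R-1}.
\end{align*}
The polynomial $P^i$ is a function of $Y_{\Lambda_i}$ and has no terms of degree
less than $i$. In particular $P^R=0$. All moments of $\|Z^i\|$ are of order at most
$r^d\sqrt{n/N}\le\theta^2$. Hence all moments of $\|(P^i)_m\|$ are of order at most
$N^{-1/2}\theta^{2m}$.

The vector $Z-Z^{i+1}$ depends only on sites outside $\Lambda_{i+1}$. Applying
\eqref{ecov} to each of the polynomially many coefficients, we see that
\begin{align*}
\BE\,(P^i-\BE P^i)(\partial)F(Z-Z^{i+1})
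\end{align*}
is negligible. We expand this expression around $Z$, using Taylor's formula of
order $R-1-m$ for the part of degree $m$. This gives
\begin{align}\label{erec}
\BE\,P^i(\partial)F(Z)=[\BE P^i,F]+\BE\,P^{i+1}(\partial)F(Z)+\text{remainder}.
\end{align}
Apart from a negligible term, the remainder is a finite sum of integrals over
$u\in[0,1]$ of terms $\BE\,P(\partial)F(Z-uZ^{i+1})$ with bounded weights. Here $P$
is homogeneous of degree $R$, and the moments of $\|P\|$ are of order at most
$N^{-1/2}\theta^{2R}$. Both $P$ and $Z^{i+1}$ are functions of $Y_{\Lambda_R}$. By
(Y3) and \eqref{ehermite}, such a term is at most
$C\sigma^{-R}\theta^{2R}\|F\|_\infty\le C\theta^R\|F\|_\infty$, up to a negligible
error. Summing \eqref{erec} over $i$, we obtain
\begin{align}\label{esite}
\BE Y_{j,a}F(Z)=[Q^j,F]+O(\theta^R\|F\|_\infty)+O(N^{-A})
\end{align}
for every $A$, where $Q^j:=\sum_{i<R}\BE P^i$ does not depend on $F$.

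To identify $Q^j$, let $F$ be a monomial of degree less than $R$. The Taylor
remainders then vanish, and \eqref{ecov} still applies. So \eqref{esite} holds with
a negligible error. By the relation between moments and cumulants, it holds
exactly if $Q^j$ is replaced by
\begin{align*}
\widetilde Q^j(w):=\sum_{m<R}\frac1{m!}
\Cum(Y_{j,a},\underbrace{\langle w,Z\rangle,\dots,\langle w,Z\rangle}_{m}).
\end{align*}
Taking monomials of increasing degree gives a triangular system with polynomially
bounded entries. It shows that all coefficients of $Q^j-\widetilde Q^j$ are
negligible. Finally, $\sum_j\widetilde Q^j=(\partial_a\Psi)_{\le R-1}$. Summing
\eqref{esite} over $j$ and choosing $R$ large proves the lemma.\qed

\subsection{Proof of Proposition \ref{psmooth} (normal component)}\label{appendix2}

We may assume that $b\le\delta/2$. Divide $W$ into $M^d$ cubic {\em blocks} of side
$\ell=L/M$, where $N^b/2\le\ell^d\le N^b$, and label each block by its center $z$.
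For trigonometric polynomials $f,f'$ of period $L$ whose wave vectors have length
at most $L^{-\delta}$, discrete orthogonality gives
\begin{align}\label{eriemann}
\sum_zf(z)f'(z)=\ell^{-d}\int_Wff'.
\end{align}
In this subsection, $f_a$ denotes the periodic extension from $W$.

Put $b':=b/(3d)$. Let $J$ be the set of sites $j\notin\Lambda'$ such that $I_j=1$ and
$j+\Box$ lies in the interior of a block. By \eqref{ecum}, the $2p$-th central
moment of the number of marked sites in a block is $O(\ell^{dp})$. So, outside an
event of negligible probability, every block contains at least $c\ell^d$ sites of
$J$. We condition on everything except $(B_j,\xi_j)_{j\in J}$. Then $Z$ is a
constant plus the vector $\Xi$ with coordinates
\begin{align*}
\Xi_a:=v_a^{-1/2}\sum_{j\in J}B_jf_a(j+\xi_j).
\end{align*}
It suffices to approximate $\Xi$, uniformly over such sets $J$, by a vector with an
independent component $N^{-b}G$.

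Fix a large integer $p$. For $j\in J$ in the block $z$, put
$x_j:=(j+\xi_j-z)/\ell\in[-1/2,1/2]^d$. Define the moment vector of the block by
\begin{align*}
X^z:=\Big(\ell\sum_jx_j^\alpha\Big)_{1\le|\alpha|\le p}\in\R^m
\quad\text{or}\quad
X^z:=\Big(\sum_jB_jx_j^\alpha\Big)_{0\le|\alpha|\le p}\in\Z\times\R^m,
\end{align*}
in the balanced and the unbalanced case, respectively. Denote the group in which
$X^z$ takes its values by $\mathbb G$. The $X^z$ are independent. Taylor expansion of
the $f_a$ at the centers shows that $\Xi$ is an affine function of the $X^z$, up to
an error $O(N^CL^{-\delta p/2})$. Put $\varsigma^2:=\ell^{d/2}$.

\medskip\noindent
{\em Step 1. Up to a negligible error in total variation, $X^z$ is the sum of two
independent vectors, one of which has density proportional to
$\exp(-\|x\|^2/2\varsigma^2)$ on $\mathbb G$.}

We follow the classical proof of local Edgeworth expansions \cite{BR76}. For a real
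polynomial $P$ of degree at most $p$, let $|P|_*$ be the norm of its non-constant
coefficients. On a fixed cube, the van der Corput estimate
\cite[Proposition~2.1]{SW01} states that
\begin{align}\label{evdc}
\Big|\int\te^{\ti P(x)}\,\D x\Big|\le C|P|_*^{-1/p}.
\end{align}
Let $\tau\ne0$ be the coefficient vector of $P$, with constant term in $[-\pi,\pi]$.
Then, uniformly in $\tau$,
\begin{align}\label{esub}
\operatorname{vol}\{x:1-\cos P(x)<u\min(1,\|\tau\|^2)\}\to0\quad\text{as }u\to0.
\end{align}
To see this, take any sequence of coefficient vectors and pass to a subsequence.
If $\tau\to0$, then $P/\|\tau\|$ can be assumed to converge to a non-zero
polynomial, whose zero set is null. If $\tau$ has a non-zero limit, then the
limiting polynomial satisfies $\cos P=1$ only on a null set. If
$\|\tau\|\to\infty$, then $P$ becomes uniformly distributed modulo $2\pi$, by
\eqref{evdc} and Weyl's criterion.

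Let $\phi(\tau)$ be the characteristic function of $X^z$ on the dual group of
$\mathbb G$, and let $P(x)=\sum_\alpha\tau_\alpha x^\alpha$. We claim that
\begin{align}\label{echar}
|\phi(\tau)|\le\exp\big(-c\ell^d\min(1,\|\tau\|^2)\big).
\end{align}
In the unbalanced case, the factor of site $j$ has squared modulus at most
$1-2q(1-q)\BE(1-\cos P(x_j))$. The $x_j$ are uniform on essentially disjoint cubes
whose total volume is bounded below. So \eqref{esub} gives \eqref{echar}. In the
balanced case the phase is $\ell P(x_j)$. Apply \eqref{esub} to the difference of two
independent copies of this phase, as a polynomial in $2d$ variables. This bounds the
factor by $\exp(-c\min(1,\sup_{\xi_j}\|\nabla P(x_j)\|^2))$. By compactness, the volume
of $\{\|\nabla P\|<u\|\tau\|\}$ tends to zero with $u$, uniformly in $\tau$. For small
$u$, this set contains at most half of the cubes. Again \eqref{echar} follows.

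The same argument applies to any half of the sites of the block. In the other half,
condition on at least $p(m+2)$ of the $B_j$ being one. This changes the law by a
negligible amount. By \eqref{evdc}, each of these sites gives a factor at most
$C\ell|P|_*^{-1/p}$. Thus the modified characteristic function $\tilde\phi$ is bounded
by $C\ell^C(1+\|\tau\|)^{-m-2}$ times the right-hand side of \eqref{echar}. Its integral
over $\|\tau\|>\ell^{-2d/5}$ is negligible, and so is $\sup|\tilde\phi-\phi|$.

The centered summands of $X^z$ are bounded by a constant. By \eqref{echar}, the
covariance matrix $\Sigma$ of $X^z$ has eigenvalues $\asymp\ell^d$. For
$\|\tau\|\le\ell^{-2d/5}$, the terms of order at least three in $\log\phi$ sum to
$O(\ell^{-d/5})$. Expanding their exponential, we get for any $A$
\begin{align*}
\phi(\tau)=(1+\Upsilon(\tau))\,
\te^{\ti\langle\tau,\BE X^z\rangle-\langle\tau,\Sigma\tau\rangle/2}+O(\ell^{-A})
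\end{align*}
in this range. Here $\Upsilon$ is a polynomial of bounded degree, and
$\Upsilon(\ell^{-d/2}\tau)$ has coefficients $O(\ell^{-d/2})$.

Let $f$ be the Euclidean inverse Fourier transform of the main term, with $\Sigma$
replaced by $\Sigma-\varsigma^2I$. It is a normal density times
$1+O(\ell^{-d/2})$ times a polynomial in the standardized variable. So its negative
part has negligible mass on $\mathbb G$. Restrict both $f$ and the
$N(0,\varsigma^2I)$ density to $\mathbb G$, and convolve them. In the unbalanced case,
Poisson summation shows that the restriction changes the Fourier transforms only by
terms of negligible integral. Hence the Fourier transform of the convolution is
within $O(\ell^{-A})$ of $\tilde\phi$ in $L^1$, and the two densities are uniformly
within $O(\ell^{-A})$. Up to negligible mass, both are concentrated on a ball of
radius $C\ell^d$. Since $A$ is arbitrary, Step~1 follows on replacing $f$ by its
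positive part and normalizing.

\medskip\noindent
{\em Step 2. For every $A$, the vector $\Xi$ is within $O(N^{-A})$ of a vector
$\Xi'+N^{-b}G$, with independent summands, in the bounded Lipschitz distance.}

Choose $p$ so large that all Taylor errors are $O(N^{-A})$. Replace each $X^z$ as in
Step~1, and let $\Gamma^z$ be its Gaussian summand. In the balanced case, the
coordinates of $\Gamma^z$ with $|\alpha|=1$ contribute
$\sum_z\sum_i\partial_if_a(z)\Gamma^z_{e_i}$ to $v_a^{1/2}\Xi_a$. By \eqref{eriemann},
these are independent normal variables with variances
$\ell^{-d/2}\|k_a\|^2\ge N^{-2b}v_a$. This proves the claim.

In the unbalanced case, the coordinate $\Gamma^z_0$ is a discrete Gaussian on $\Z$. We
smooth it by moving mass between neighboring blocks. The vectors
$u_i:=(e_i^\alpha)_{1\le|\alpha|\le p}$, $i\le d$, are orthogonal with squared norm $p$.
So the continuous part of $\Gamma^z$ has an independent component
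$\varsigma p^{-1/2}\sum_ig_{z,i}u_i$, with standard normal $g_{z,i}$. Up to a Taylor
error, it contributes
\begin{align*}
\varsigma p^{-1/2}\sum_{z,i}g_{z,i}\big(f_a(z+\ell e_i)-f_a(z)\big).
\end{align*}
Together with the $\Gamma^z_0$, we obtain a contribution $\sum_zy_zf_a(z)$, where $y$ is
the sum of $(\Gamma_0^z)_z$ and an independent normal vector. Since $\sum_zf_a(z)=0$, we
may add a common normal variable to all $y_z$. We choose it so that the covariance
matrix $\Sigma_1$ of the normal vector is given by
\begin{align*}
\langle h,\Sigma_1h\rangle=\frac{\varsigma^2}p\sum_{z,i}(h_{z+\ell e_i}-h_z)^2
+\varsigma^2M^d\,\bar h^2,
\end{align*}
where $\bar h$ is the average of $h$ and the centers are taken modulo $L$.

We now use the smoothing argument for discrete Gaussians from \cite{MR07,Pei10}. Put
$\Sigma_2:=(\varsigma^{-2}I+\Sigma_1^{-1})^{-1}$. Since $\Sigma_1\le C\varsigma^2I$, we
have $\Sigma_2\ge c\Sigma_1$. Completing the square shows that the density of $y$ is
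proportional to the $N(0,\varsigma^2I+\Sigma_1)$ density, multiplied by the sum of the
$N(0,\Sigma_2)$ density over a translate of $\Z^{M^d}$. By Poisson summation, this sum
differs from one by at most
\begin{align*}
\sum_{h\in\Z^{M^d}\setminus\{0\}}\exp(-c\langle h,\Sigma_1h\rangle).
\end{align*}
The constant vectors $h$ contribute negligibly. Parametrize the others by their
increments along a spanning tree of the grid of centers. Given the increments,
$\bar h$ ranges over a translate of $\Z$. So they contribute at most
$2\big((1+3\te^{-c\varsigma^2})^{M^d}-1\big)$, which is negligible as well.

Thus $y$ can be replaced by a normal vector with covariance matrix at least
$\varsigma^2I$. By \eqref{eriemann}, this gives the $v_a^{1/2}\Xi_a$ independent normal
components of variance $\ell^{-d/2}\ge N^{-2b}v_a$.

\medskip\noindent
{\em Step 3. Passage to total variation.}

We use integration by parts in the uniform variables, in the spirit of \cite{BC16}.
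Outside an event of negligible probability, every block contains a site $j\in J$ with
$B_j=1$. Choose one in each block, and condition on everything except their
positions. Then $\Xi=\Phi(\xi)$, where $\xi$ is uniform on $\Box^{M^d}$ and $\Phi$ is
smooth. Let $x_z$ be the position of the chosen point in the block $z$.

For a unit vector $h$, put $f:=\sum_ah_av_a^{-1/2}f_a$. Expand $\nabla f(x_z)$ in a power
series at $z$, and apply \eqref{eriemann} to each derivative. This gives
\begin{align*}
\Big(\sum_z\|\nabla f(x_z)\|^2\Big)^{1/2}
\ge\big(2-\te^{d\ell L^{-\delta}}\big)\ell^{-d/2}\|\nabla f\|_{L^2(W)}\ge N^{-C}.
\end{align*}
So the Jacobian matrix $\Phi'$ satisfies $\Phi'\Phi'^\top\ge N^{-2C}I$ everywhere. The
vector field $\Phi'^\top(\Phi'\Phi'^\top)^{-1}h$ and its divergence are therefore bounded
by a power of $N$, and $\Phi'$ maps this field to $h$. The divergence theorem on
$\Box^{M^d}$ gives
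$|\BE\langle h,\nabla F(\Phi(\xi))\rangle|\le N^{C}\|F\|_\infty$ for smooth bounded $F$.
The exponent $C$ does not depend on $p$.

It follows that $\TV(\Xi,\Xi+uG')\le N^Cu$ up to a negligible term, where $G'$ is an
independent standard normal vector and $0<u<1$. By Step~2,
\begin{align*}
\TV\big(\Xi+uG',\,\Xi'+uG'+N^{-b}G\big)\le Cu^{-1}N^{-A}.
\end{align*}
Take $u=N^{-A/2}$. Since $A$ is arbitrary, this proves the proposition.\qed

\end{document}
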